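# A Short Proof of the Quantitative Deformation Lemma for Vector Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Quantitative deformation lemma of Degiovanni, Lucchetti and Ribarska, for continuous functions from a complete metric space to a Banach space ordered by a cone whose interior may be empty. The deformation comes from one explicit recursion, without partitions of unity, exit times or selection theorems. We deduce their Mountain pass theorem and, under a compatibility condition on the level sets which is implicit in the original proof and cannot simply be dropped, their Ljusternik-Schnirelman theorem.

*Keywords:* Vector optimization, weak slope, deformation lemma

*Mathematics Subject Classification:* 58E05, 49J52

## 1. Introduction

Min-max principles, such as the Mountain pass theorem [1], rest on the possibility of lowering a functional by a continuous deformation wherever its slope is bounded away from zero. For continuous real functions on metric spaces, the corresponding theory was built in [3, 5, 7, 8], and quantitative deformation results were given in [2, 10].

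Degiovanni, Lucchetti and Ribarska [4] carried this theory over to functions with values in an ordered Banach space, allowing the cone to have empty interior. A localized variant of their Mountain pass theorem appears in [9]. The central result of [4], from which both of its min-max theorems are derived, is the Quantitative deformation lemma [4, Theorem 3.2]. Its proof has three layers.

1. The local deformations in the definition of the weak slope are glued into a deformation valid for short times. This is done by reference to the proof of [3, Theorem 2.8], which uses a locally finite refinement and a partition of unity.
2. That deformation is iterated up to a lower semicontinuous maximal time.
3. Two exit times are shown to be semicontinuous, and a continuous stopping time is inserted between them. Another continuous selection supplies the rate of descent.

In the scalar case, the Mountain pass theorem can also be reached through Ekeland's principle [5, 8]. The recent deformation lemma of [6] starts instead from gradient flows, assumed to exist, and gives individual descent curves without continuity in the initial point.

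Our purpose is to prove [4, Theorem 3.2], under its original hypotheses, with one recursion in place of the three layers. We arrange the local deformations in a sequence in which each term recurs infinitely often, and apply them in turn. The duration of the $k$-th step is reduced by $k$ times the largest distance from the given closed set $S$ recorded so far. If the iterates stay in $S$, completeness forces the total time to diverge. If one of them leaves $S$, the penalty stops that orbit, and all nearby orbits, after finitely many steps. In both cases the deformation is locally a finite composition of continuous maps.

Several ingredients are borrowed. The well-ordering in Lemma 3.1 is the device used by Stone [12] and Rudin [11] to prove that metric spaces are paracompact, although we do not need that theorem. Grouping local deformations into countably many disjoint families goes back to [3], and the Cauchy argument for orbits of finite duration is used in [3, 4]. Visiting each index infinitely often is a familiar device in iterative methods. The contribution here is the penalized recursion (3), which to our knowledge is new, and which does the gluing, the continuation and the cut-off at once.

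Section 2 recalls the definitions. Section 3 proves the deformation lemma; the whole argument consists of Lemma 3.1 and Theorem 3.2, and quotes no outside result. Sections 4 and 5 deduce the two min-max theorems along the usual lines, the second under the compatibility condition (5).

## 2. Preliminaries

We adopt the setting and the definitions of [4]. Throughout, $(X,d)$ is a metric space with open balls $\mathrm B_\delta(x)$, $Y$ is a Banach space, and $f:X\to Y$ is continuous. We fix a closed convex cone $P\subset Y$ and a nonempty closed convex set $P_0\subset P\setminus\{0\}$. We write $r^+=\max\{r,0\}$ and agree that $d(x,\emptyset)=+\infty$.

For $\sigma,t\ge0$, put
$$D_\sigma(x,t)=\{y\in X:\ d(y,x)\le t,\ \ f(y)\in f(x)-\sigma tP_0-P\}.$$
Thus $D_\sigma(x,0)=\{x\}$. Since $P_0\subset P$, we have
$$sP_0+P\subset rP_0+P\subset P\qquad(0\le r\le s),\tag{1}$$
so $D_\sigma(x,t)$ shrinks as $\sigma$ grows. Convexity gives $sP_0+tP_0=(s+t)P_0$ for $s,t\geq0$, and therefore
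$$y\in D_\sigma(x,s),\quad z\in D_\sigma(y,t)\quad\Longrightarrow\quad z\in D_\sigma(x,s+t).\tag{2}$$

**Definition 2.1.** The *weak slope* $|d_{P_0}f|(x)$ is the supremum of the rates $\sigma\ge0$ for which some $\delta>0$ and some continuous $\mathcal H:\mathrm B_\delta(x)\times[0,\delta]\to X$ satisfy $\mathcal H(\xi,t)\in D_\sigma(\xi,t)$ for all $(\xi,t)$. Points of zero weak slope are called *critical*.

The weak slope is lower semicontinuous, because restrictions of $\mathcal H$ serve for all points near $x$.

**Definition 2.2.** A set $F\subset Y$ is *invariant* if $F-P=F$. A set $F\subset Y$ is *reachable* from $A\subset Y$ if $F-TP_0\subset A$ for some $T\ge0$.

## 3. Quantitative Deformation Lemma

We first arrange the local deformations in a sequence. Only a constant $\sigma$ is needed for Theorem 3.2.

**Lemma 3.1.** *Let $S\subset U\subset X$ with $U$ open, and let $\sigma:X\to[0,+\infty[$ be continuous, with $|d_{P_0}f|>\sigma$ on $S$. Then, for $k\ge0$, there are continuous functions $\varphi_k:X\to[0,1]$ vanishing outside $U$, and continuous maps*
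$$H_k:\{(x,t):\ x\in X,\ 0\le t\le\varphi_k(x)\}\to X,$$
*such that:*

*(a) $H_k(x,t)\in D_{\sigma(x)}(x,t)$;*

*(b) if a sequence $(x_k)$ converges to a point of $S$, then $\varphi_k(x_k)$ does not tend to $0$.*

*Proof.* For each $a\in S$, take a rate larger than $\sigma(a)$ in Definition 2.1 and shrink the ball. This gives $B_a=\mathrm B_{\delta_a}(a)\subset U$ and a continuous map $\mathcal H_a:B_a\times[0,\delta_a]\to X$ with $\mathcal H_a(x,t)\in D_{\sigma(x)}(x,t)$.

Well-order $S$ and, for $z\in S$, let $a(z)$ be the first $a$ with $z\in B_a$. For $n\ge1$, set
$$S_n=\Big\{z\in S:\ d(z,a(z))+\frac2n\le\delta_{a(z)}\Big\},\qquad \psi_n(x)=\Big(\frac1n-d(x,S_n)\Big)^+ .$$
The sets $S_n$ cover $S$.

If $\psi_n(x)>0$, pick $z\in S_n$ with $d(x,z)<1/n$. Then $x\in B_{a(z)}\subset U$ and $\psi_n(x)\le\delta_{a(z)}$, so we may put
$$G_n(x,t)=\mathcal H_{a(z)}(x,t)\qquad(0\le t\le\psi_n(x)).$$
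Any other choice $z'$ has $d(z,z')<2/n$. Hence $z'\in B_{a(z)}$ and $z\in B_{a(z')}$, and minimality gives $a(z)=a(z')$. So $G_n$ is well defined. It is continuous at $(x,t)$, because the same $z$ serves for all points near $x$.

If $\psi_n(x)=0$, put $G_n(x,0)=x$. Continuity at $(x,0)$ follows from $d(G_n(\xi,t),x)\le t+d(\xi,x)$.

Let $(\varphi_k,H_k)$ run through the pairs $(\psi_n,G_n)$ in the order $n=1;\ 1,2;\ 1,2,3;\dots$. Then (a) holds. If $x_k\to z\in S_n$, then along a subsequence $\varphi_k(x_k)=\psi_n(x_k)\to1/n$, which gives (b). □

Assertions (i)–(iv) below are [4, Theorem 3.2]. Assertion (v) is a refinement of (iv).

**Theorem 3.2. (Quantitative deformation lemma)** *Let $X$ be complete, let $S\subset U\subset X$ with $S$ closed and $U$ open, and let $\sigma>0$ satisfy $|d_{P_0}f|>\sigma$ on $S$. Then there is a continuous map $\eta:X\times[0,+\infty[\to X$ with the following properties, for all $x\in X$ and $t\ge0$:*

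*(i) $d(\eta(x,t),x)\le t$;*

*(ii) if $x\notin U$, then $\eta(x,t)=x$;*

*(iii) $f(\eta(x,t))\in f(x)-\sigma d(\eta(x,t),x)P_0-P$;*

*(iv) if $\eta(x,[0,t])\subset S$, then $f(\eta(x,t))\in f(x)-\sigma tP_0-P$;*

*(v) either $f(\eta(x,t))\in f(x)-\sigma tP_0-P$, or $f(\eta(x,t))\in f(y)-P$ for some $y\in\eta(x,[0,t])\setminus S$.*

*Proof.* If $S=\emptyset$, take $\eta(x,t)=x$. Otherwise, let $\varphi_k,H_k$ be given by Lemma 3.1. Starting from $x_0=x$ and $t_0=0$, define
$$s_k=\Big(\varphi_k(x_k)-k\max_{j\le k}d(x_j,S)\Big)^+,\qquad x_{k+1}=H_k(x_k,s_k),\qquad t_{k+1}=t_k+s_k.\tag{3}$$
All of these are continuous functions of $x$. Let $\eta_k$ follow the first $k$ steps and then rest:
$$\eta_k(x,t)=\begin{cases}H_j(x_j,t-t_j)&\text{if }t_j\le t\le t_{j+1},\ j<k,\\ x_k&\text{if }t\ge t_k.\end{cases}$$
These formulas are continuous on finitely many closed sets and agree on the overlaps, so $\eta_k$ is continuous.

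For every $x$, at least one of the following holds:
$$\text{(A)}\quad t_k\to+\infty;\qquad\qquad\text{(B)}\quad x_j\notin S\ \text{ for some }j.$$
Indeed, if both fail, then $s_k=\varphi_k(x_k)$ and $\sum s_k<+\infty$. Since $d(x_{k+1},x_k)\le s_k$, the sequence $(x_k)$ converges to a point of $S$, while $\varphi_k(x_k)\to0$. This contradicts Lemma 3.1(b).

Fix $(x,t)$. In case (A), choose $N$ with $t_N>t$. In case (B), choose $N\ge j$ with $N\,d(x_j,S)>1$, which forces $s_k=0$ for all $k\ge N$. Either strict inequality persists on a neighborhood of $(x,t)$, and there $\eta_k=\eta_N$ for all $k\ge N$. Hence $\eta=\lim_k\eta_k$ exists and is continuous.

Keep this $N$ and put $\theta=\min\{t,t_N\}$. Adding up finitely many steps by Lemma 3.1(a) and (2), we get
$$\eta(x,t)\in D_\sigma(x_i,\theta-t_i)\qquad\text{whenever }i\le N\text{ and }t_i\le t.\tag{4}$$
For $i=0$, this gives (i) and, by (1), also (iii). If $\theta=t$, it gives the first alternative of (v). If $\theta<t$, we are in case (B) with $t_j\le t_N<t$. Then (4) with $i=j$ gives the second alternative, with $y=x_j=\eta(x,t_j)$. This proves (v), and hence (iv).

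Finally, if $x\notin U$, every $\varphi_k(x)$ vanishes. Thus $s_k=0$ and $x_k=x$ for all $k$, which gives (ii). □

Both min-max theorems will follow from the next statement.

**Corollary 3.3.** *In the setting of Theorem 3.2, let $F,A\subset Y$ be invariant, and let $t\ge0$ satisfy $F-\sigma tP_0\subset A$. Suppose that $f(x)\in F$, and that $S$ contains every $y\in f^{-1}(F\setminus A)$ with $d(y,x)\le t$. Then $f(\eta(x,t))\in A\cap F$.*

*Proof.* By (iii), $f(\eta(x,s))\in F$ for all $s\geq0$. The first alternative of (v) gives $f(\eta(x,t))\in F-\sigma tP_0-P\subset A$. In the second, we have $f(y)\in F$, $d(y,x)\le t$ and $y\notin S$. Hence $f(y)\in A$, and $f(\eta(x,t))\in A-P=A$. □

**Remark 3.4.** Let $F$ be closed, $A$ open, and $C\subset f^{-1}(A)$ closed in $X$. The choice $S=f^{-1}(F\setminus A)$, $U=X\setminus C$ then gives [4, Corollary 3.3]. We use (v) rather than (iv) because $f$ need not be monotone along a trajectory, which might enter $f^{-1}(A)$ and leave it again within one step.

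Without the penalty, the recursion also yields [4, Theorem 3.1], where $X$ need not be complete. This result is not used in the rest of the paper.

**Theorem 3.5.** *Let $\sigma:X\to[0,+\infty[$ be continuous, with $|d_{P_0}f|>\sigma$ at every noncritical point. Then there are a lower semicontinuous $T:X\to[0,+\infty]$, positive at every noncritical point, and a continuous $\eta:\{(x,t):0\le t<T(x)\}\to X$ such that*
$$\eta(x,t)\in D_{\mu}(x,t),\qquad\text{where }\mu=\inf_{0\le s\le t}\sigma(\eta(x,s)).$$
*If $0<T(x)<+\infty$, then $\eta(x,t)$ is Cauchy as $t\to T(x)$, and its limit, if it exists, is critical.*

*Proof.* Apply Lemma 3.1 with $S$ the set of noncritical points and $U=X$. Define $x_k,t_k,\eta_k$ as above, but with $s_k=\varphi_k(x_k)$. Then $T=\sup_kt_k$ is lower semicontinuous, and $\eta=\lim_k\eta_k$ is continuous on $\{t<T(x)\}$, as in case (A). The steps leading to $\eta(x,t)$ start at points $x_j=\eta(x,t_j)$ with $t_j\le t$. Their rates are therefore at least $\mu$, and (2) gives the inclusion.

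Let $T(x)<+\infty$. Then $\varphi_k(x_k)\to0$, so by Lemma 3.1(b) the limit of $(x_k)$, if it exists, is critical. In particular, $x$ is critical if $T(x)=0$.

Suppose now that $0<T(x)<+\infty$. If $t_N=T(x)$ for some $N$, then $x_k=x_N$ for $k\ge N$, and $\eta(x,t)=\eta_N(x,t)\to x_N$ as $t\to T(x)$. Otherwise, for every $k$ we have $x_k=\eta(x,t_k)$, and $d(\eta(x,t),x_k)\le T(x)-t_k$ for $t_k\le t<T(x)$. The last assertion follows in both cases. □

## 4. The Mountain Pass Theorem

We now recover [4, Theorem 4.2]. Let $F\subset Y$ be closed and invariant, and let $A\subset Y$ be open and invariant.

**Definition 4.1.** Condition $(PS)_{AF}$ means that each sequence in $f^{-1}(F\setminus A)$ along which the weak slope tends to $0$ has a cluster point.

Given $u_0,u_1\in X$, let $\Gamma$ be the set of continuous paths $p:[0,1]\to X$ from $u_0$ to $u_1$.

**Theorem 4.2.** *Let $X$ be complete, and assume that:*

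*(a) $F$ is reachable from $A$;*

*(b) $f(u_0),f(u_1)\in A$;*

*(c) some path in $\Gamma$ lies in $f^{-1}(F)$;*

*(d) no path in $\Gamma$ lies in $f^{-1}(A)$;*

*(e) $(PS)_{AF}$ holds.*

*Then $f^{-1}(F\setminus A)$ contains a critical point.*

*Proof.* Suppose not. By (e) and lower semicontinuity, the weak slope exceeds some $\sigma>0$ on the closed set $S=f^{-1}(F\setminus A)$. By (b), Theorem 3.2 applies with $U=X\setminus\{u_0,u_1\}$. Choose $t\geq0$ with $F-\sigma tP_0\subset A$, and a path $p$ as in (c). The path $\eta(p(\cdot),t)$ belongs to $\Gamma$ by (ii), and lies in $f^{-1}(A)$ by Corollary 3.3. This contradicts (d). □

## 5. Ljusternik-Schnirelman category

Let $I\subset\mathbb R$ be an open interval. Let $(A_\alpha)_{\alpha\in I}$ and $(C_\alpha)_{\alpha\in I}$ be nondecreasing families of invariant subsets of $Y$, with $A_\alpha$ open and $C_\alpha$ closed. All levels below are understood to lie in $I$.

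**Definition 5.1.** Condition $(*)$ at level $\alpha$ requires that $C_\alpha\subset A_\beta$ for all $\beta>\alpha$, and that for each $\vartheta>0$ some $\varepsilon>0$ satisfies $C_{\alpha+\varepsilon}-\vartheta P_0\subset A_{\alpha-\varepsilon}$.

By monotonicity, any smaller $\varepsilon>0$ then works as well.

**Definition 5.2.** Let $K_\alpha$ be the set of critical points $x$ such that $f(x)\in C_\beta\setminus A_\gamma$ whenever $\gamma<\alpha<\beta$. A *$(PS)_\alpha$-sequence* is a sequence along which the weak slope tends to $0$ and which eventually lies in each set $f^{-1}(C_\beta\setminus A_\gamma)$ with $\gamma<\alpha<\beta$. Condition $(PS)_\alpha$ requires each such sequence to have a cluster point.

Such a cluster point necessarily belongs to $K_\alpha$.

**Definition 5.3.** For $E\subset X$, call a list of open sets $U_0,\dots,U_l$ *admissible* if $U_1,\dots,U_l$ are contractible in $X$ and there is a continuous $h:X\times[0,1]\to X$ with
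$$h(\cdot,0)=\mathrm{id},\qquad h(E\times[0,1])\subset E,\qquad h(U_0\times\{1\})\subset E.$$
For closed $C\subset X$, $\operatorname{cat}_{(X,E)}C$ is the least $l\ge0$ for which an admissible list covers $C$, and is $+\infty$ if there is none. We abbreviate $\operatorname{cat}_{(X,\emptyset)}$ to $\operatorname{cat}_X$.

We assume that the two families are compatible, in the sense that
$$A_\gamma\cap C_\beta\subset C_\gamma\qquad\text{whenever }\gamma<\beta.\tag{5}$$
The proof of [4, Theorem 5.6] uses the stronger inclusion $A_\gamma\subset C_\gamma$ without listing it as a hypothesis. Example 5.5 shows that some such assumption is necessary. Condition (5) also holds for the families in [4, Proposition 5.7], which have the form $A_\alpha=\operatorname{int}M_\alpha$, $C_\alpha=M_\alpha\cap F$.

**Theorem 5.4.** *Let $X$ be complete. Assume (5), and assume $(*)$ and $(PS)_\alpha$ at every level. Let $A\subset Y$ be open and invariant, and put*
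$$E=f^{-1}(A),\qquad c(\alpha)=\operatorname{cat}_{(X,E)}f^{-1}(C_\alpha).$$
*For integers $1\le j\le\sup_I c$, let $\alpha_j=\inf\{\alpha\in I:\ c(\alpha)\ge j\}$. If $m\ge1$ and $\alpha_j=\alpha_{j+m-1}\in I$, then $\operatorname{cat}_XK_{\alpha_j}\ge m$.*

*Proof.* Put $\alpha=\alpha_j$. We may suppose that $r=\operatorname{cat}_XK_\alpha$ is finite. Cover $K_\alpha$ by open sets $V_1,\dots,V_r$ contractible in $X$, and let $V$ be their union.

For some small $\varrho>0$, the weak slope exceeds $\varrho$ on the closed set
$$S=\{y\in f^{-1}(C_{\alpha+\varrho}\setminus A_{\alpha-\varrho}):\ d(y,X\setminus V)\le\varrho\}.$$
Otherwise, letting $\varrho\to0$ would produce a $(PS)_\alpha$-sequence with a cluster point in $K_\alpha\setminus V=\emptyset$.

Apply Theorem 3.2 with $\sigma=\varrho$ and $U=X$, and set $g=\eta(\cdot,\varrho)$. By $(*)$, choose $0<\varepsilon\le\varrho$ with $C_{\alpha+\varepsilon}-\varrho^2P_0\subset A_{\alpha-\varepsilon}$. Corollary 3.3 with $t=\varrho$, followed by (5), gives
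$$g\big(f^{-1}(C_{\alpha+\varepsilon})\setminus V\big)\subset f^{-1}(A_{\alpha-\varepsilon}\cap C_{\alpha+\varepsilon})\subset f^{-1}(C_{\alpha-\varepsilon}).$$

Since $\alpha-\varepsilon<\alpha_j$, the last set has an admissible cover $U_0,\dots,U_l$ with $l\le j-1$. By (i) and (iii), $\eta$ joins the identity to $g$ through maps sending $E$ into $E$. Concatenating this homotopy with those attached to the sets $U_i$, we see that
$$g^{-1}(U_0),\dots,g^{-1}(U_l),\ V_1,\dots,V_r$$
is an admissible cover of $f^{-1}(C_{\alpha+\varepsilon})$. As $c$ is nondecreasing and $\alpha+\varepsilon>\alpha_{j+m-1}$, it follows that
$$j+m-1\le c(\alpha+\varepsilon)\le j-1+r,$$
so $r\ge m$. □

**Example 5.5.** Let $X$ be a single point, $Y=I=\mathbb R$, $P=[0,+\infty[$, $P_0=[1,+\infty[$ and $f=0$. Take $A=\emptyset$, $A_\alpha=\mathbb R$ and $C_\alpha=\,]-\infty,\alpha]$. Conditions $(*)$ and $(PS)_\alpha$ hold at every level, and $\alpha_1=0$. Yet $K_0=\emptyset$, so $\operatorname{cat}_XK_0=0$. Thus Theorem 5.4 fails if (5) is omitted.
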